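# Short Proofs of Sublevel Set Convergence in the Hausdorff and Volume Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much work is needed to pass from convergence of functions to convergence of their sublevel sets? Jones proved that strict sublevel sets converge in the Hausdorff metric under uniform approximation from above, and in the volume metric under $L^1$ approximation from above. We prove each theorem in one paragraph, starting from a common inequality. The Hausdorff proof inspects only finitely many points, so it needs only pointwise convergence and a bounded domain. The volume proof is a single integration followed by a limit. As an application, we show that a Sum-of-Squares (SOS) program designed for the volume metric also converges in the Hausdorff metric.

## I. Introduction

Many sets in control theory have the form $X=\{x\in\Lambda: V(x)<\gamma\}$, where $V$ is awkward to compute with. Replacing $V$ by upper bounds $J_d$, typically polynomials, produces inner approximations $X_d=\{x\in\Lambda: J_d(x)<\gamma\}$. The two main results of Jones [1, Thms. 1 and 2] justify this practice. If $\Lambda$ is compact and $J_d\to V$ uniformly, then $X_d\to X$ in the Hausdorff metric. If $\Lambda$ has finite measure and $J_d\to V$ in $L^1$, then $X_d\to X$ in the volume metric. Neither result assumes continuity or excludes any level $\gamma$. Our aim is to prove both as directly as possible.

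The Hausdorff proof in [1], whose inspiration is credited there to Jongen and Stein [2], is by contradiction. It selects badly approximated points, extracts a convergent subsequence, and compares two of its terms through their limit. The result can also be deduced from the theory of Painlevé–Kuratowski convergence, which agrees with Hausdorff convergence for nonempty closed subsets of a fixed compact set [3, Ch. 4]. See [4] for level sets in that theory.

The volume proof in [1] takes complements and invokes a proposition of Jones and Peet [5]. Closely related results were proved earlier by Henrion and Lasserre [6, Cor. 1] and Lasserre [7, Thm. 3]. The proofs in [5]–[7] follow a common plan. They introduce level sets at shifted heights, show that the volumes of these sets converge, pass from $L^1$ convergence to convergence in measure, and combine these facts by splitting sets into pieces.

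Our proofs start from the fact that a point $x\in X$ is missing from $X_d$ only if the error $J_d(x)-V(x)$ is at least the margin $\gamma-V(x)$.

- Using this fact at **finitely many points** gives convergence in the **Hausdorff metric**, without contradiction, subsequences or limit points.
- **Integrating** it gives convergence in the **volume metric**, without complements, shifted level sets or convergence in measure.

The ingredients are classical. Finite nets are a standard tool in set convergence [3]. The comparison of error with margin is familiar from plug-in classification [8, Thm. 2.2]. Our volume estimate can be viewed as a smoothed form of the Chebyshev argument in [5], in which one scalar inequality replaces the separate steps. The contribution of this paper is the reduction of both theorems to the two short arguments of Section III. The only theorem cited in those arguments is bounded convergence.

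## II. Notation

We write $\mu$ for Lebesgue measure, $\|f\|_1:=\int_\Lambda|f|\,d\mu$, and $B_\varepsilon(x)$ for the open Euclidean ball of radius $\varepsilon$ about $x$. The Hausdorff and volume metrics are

$$
D_H(A,B):=\max\Big\{\sup_{x\in A}\inf_{y\in B}\|x-y\|_2,\ \sup_{y\in B}\inf_{x\in A}\|x-y\|_2\Big\},
$$

$$
D_V(A,B):=\mu\big((A\setminus B)\cup(B\setminus A)\big).
$$

The suprema and infima here are taken in $[0,\infty]$, so $D_H(\emptyset,\emptyset)=0$. The polynomials of degree at most $d$ are denoted by $\mathbb R_d[x]$, and the sums of squares among them by $\Sigma_d$.

## III. Convergence of Sublevel Sets

Throughout this section, $\Lambda\subset\mathbb R^n$, the level $\gamma\in\mathbb R$ is arbitrary, and $V,J_d:\Lambda\to\mathbb R$ for $d\in\mathbb N$. Put

$$
X:=\{x\in\Lambda:V(x)<\gamma\},\qquad X_d:=\{x\in\Lambda:J_d(x)<\gamma\}.
$$

If $V\le J_d$, then $X_d\subseteq X$, so only the points of $X\setminus X_d$ matter. At those points $V<\gamma\le J_d$, that is,

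$$
0<\gamma-V\le J_d-V\qquad\text{on } X\setminus X_d. \tag{1}
$$

### A. Convergence in the Hausdorff Metric

**Theorem 1.** *Let $\Lambda$ be bounded, and assume that*

1. *$V\le J_d$ on $\Lambda$ for every $d$;*
2. *$J_d(x)\to V(x)$ for every $x\in\Lambda$.*

*Then $D_H(X_d,X)\to0$ as $d\to\infty$.*

*Proof.* Fix $\varepsilon>0$ and divide $\mathbb R^n$ into a grid of cubes of diameter $\varepsilon$. The bounded set $X$ meets finitely many cubes. Choosing a point of $X$ in each of them gives a finite set $F\subseteq X$ such that every point of $X$ is within $\varepsilon$ of $F$. At each point of $F$, the error $J_d-V$ is eventually smaller than the positive number $\gamma-V$. Since $F$ is finite, (1) gives $F\subseteq X_d\subseteq X$ for all large $d$, and then $D_H(X_d,X)\le\varepsilon$. ∎

**Remark 1.** Theorem 1 contains [1, Thm. 1], which assumes a compact domain and uniform convergence. The weaker hypotheses are consistent with the counterexamples in [1]. The domain in Counterexample 4 there is unbounded, and Counterexample 2 fails to converge at an isolated point of $X$.

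### B. Convergence in the Volume Metric

The next statement is [1, Thm. 2].

**Theorem 2.** *Let $\Lambda$ be measurable with $\mu(\Lambda)<\infty$, let $V$ and all $J_d$ be integrable, and assume that*

1. *$V\le J_d$ on $\Lambda$ for every $d$;*
2. *$\|J_d-V\|_1\to0$.*

*Then $D_V(X_d,X)\to0$ as $d\to\infty$.*

*Proof.* Fix $k\in\mathbb N$. Put $u=k(\gamma-V)$ in the inequality $1\le u+e^{-u}$. By (1),

$$
1\le k(J_d-V)+e^{-k(\gamma-V)}\qquad\text{on } X\setminus X_d.
$$

Integrating over $X\setminus X_d$ and enlarging the domains of the nonnegative integrands gives

$$
D_V(X_d,X)=\mu(X\setminus X_d)\le k\|J_d-V\|_1+\int_X e^{-k(\gamma-V)}\,d\mu.
$$

Let $d\to\infty$, which removes the first term, and then let $k\to\infty$. The last integral tends to zero by bounded convergence (Theorem 4 in the Appendix), because $\gamma-V>0$ on $X$. ∎

This completes the proofs of both main results of [1].

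**Remark 2.** The proof of Theorem 2 works for any finite measure. For the counting measure on $F$, it says that $F\setminus X_d$ is eventually empty, which is the fact used in Theorem 1. The two theorems are therefore instances of one statement.

**Remark 3.** Suppose instead that $J_d\le V$ in Theorem 2. Apply the theorem to $-V$, $-J_d$ and $-\gamma$, and take complements in $\Lambda$, which preserves $D_V$. This gives $\{J_d\le\gamma\}\to\{V\le\gamma\}$ in the volume metric, recovering the proposition of [5] on which [1] relies.

## IV. Convergence of an SOS Program

This section is an application and is not needed for the proofs above. We first use the finite set $F$ to turn volume convergence into Hausdorff convergence. Lower bounds on local volume are a known means of doing so; see, for example, [9].

**Corollary 1.** *In the setting of Theorem 2, suppose that $X$ is bounded and that $\mu(X\cap B_\varepsilon(x))>0$ for all $x\in X$ and $\varepsilon>0$. Then $D_H(X_d,X)\to0$.*

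*Proof.* Fix $\varepsilon>0$ and choose $F$ as in the proof of Theorem 1. By Theorem 2, for all large $d$,

$$
\mu(X\setminus X_d)<\mu(X\cap B_\varepsilon(x))\qquad\text{for every } x\in F.
$$

Then $X_d$ meets each of these balls, so $D_H(X_d,X)\le2\varepsilon$. ∎

Now let $r>0$, let $g_1,\dots,g_m$ be polynomials, and take

$$
\Lambda=\{x\in\mathbb R^n:\|x\|_2\le r\},\qquad X=\{x\in\Lambda:g_i(x)<0\text{ for }1\le i\le m\}.
$$

Jones proposes one SOS program for approximating $X$ in the Hausdorff metric, and the following smaller one for the volume metric [1, Sec. IV-A]:

$$
\begin{aligned}
&\inf_{J\in\mathbb R_d[x],\ s_i\in\Sigma_d}\ \int_\Lambda J\,d\mu\\
&\text{subject to}\quad J-g_i-s_i\,(r^2-\|x\|_2^2)\in\Sigma_d,\qquad 1\le i\le m.
\end{aligned}\tag{2}
$$

The smaller program converges in both metrics. The volume part of this statement is in [1, Thm. 4], and we follow [1], [6] in using the theorems of Weierstrass and Putinar.

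**Theorem 3.** *Problem (2) is feasible and has a finite infimum for all large $d$. For such $d$, let $J_d$ be feasible with objective value within $1/d$ of the infimum, and put $X_d=\{x\in\Lambda:J_d(x)<0\}$. Then $X_d\subseteq X$, $D_V(X_d,X)\to0$ and $D_H(X_d,X)\to0$.*

*Proof.* Let $V=\max_i g_i$, so that $X=\{x\in\Lambda:V(x)<0\}$. Every feasible $J$ satisfies $J\ge V$ on $\Lambda$. This gives the inclusion and bounds the objective from below.

Fix $\varepsilon>0$. Theorem 5, applied to $V+\varepsilon/2$, gives a polynomial $p$ with $V<p<V+\varepsilon$ on $\Lambda$. Theorem 6, applied to each $p-g_i$, shows that $p$ is feasible for all large $d$. For those $d$,

$$
\|J_d-V\|_1=\int_\Lambda(J_d-V)\,d\mu\le\int_\Lambda(p-V)\,d\mu+\frac1d\le\varepsilon\mu(\Lambda)+\frac1d.
$$

Hence $\|J_d-V\|_1\to0$, and Theorem 2 gives volume convergence.

Since $V$ is continuous, $X\cap B_\varepsilon(x)$ is a nonempty relatively open subset of the ball $\Lambda$ for every $x\in X$ and $\varepsilon>0$. It therefore has positive measure, and Corollary 1 gives Hausdorff convergence. ∎

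## V. Conclusion

Both sublevel set theorems of [1] follow from inequality (1), by evaluation on a finite set in one case and by integration in the other. The first argument weakens the hypotheses to pointwise convergence on a bounded domain. Together, the two arguments show that the $L^1$ program for a basic semialgebraic set defined by strict inequalities also has a Hausdorff convergence guarantee.

## Appendix: Standard Results

Section III uses only Theorem 4. Theorems 5 and 6 are needed only in Section IV.

**Theorem 4** (Bounded convergence [10]). *On a finite measure space, if measurable functions $f_k$ satisfy $0\le f_k\le1$ and $f_k\to0$ pointwise, then $\int f_k\to0$.*

**Theorem 5** (Weierstrass [10]). *Every continuous real function on a compact subset of $\mathbb R^n$ is a uniform limit of polynomials.*

**Theorem 6** (Putinar [11], for a ball). *If $r>0$ and a polynomial $f$ is strictly positive on $\{x:\|x\|_2\le r\}$, then $f=s_0+s_1(r^2-\|x\|_2^2)$ for some sums of squares of polynomials $s_0$ and $s_1$.*
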